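\documentclass{elsart}

\usepackage{enumerate,amsmath,amssymb}

\newcommand{\W}{\textsc{W}}
\newcommand{\FPT}{\textsc{FPT}}
\newcommand{\len}{\mathrm{len}}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}

\title{A Treewidth Gap Theorem for $\W[1]$-Parameterized Resolution and Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin showed that two $\W[1]$-parameterized versions of Resolution are not fpt-bounded, using the way they encode the weight constraint. We prove lower bounds that hold for every \emph{local} encoding of that constraint, including his, and for semantic Cutting Planes as well as Resolution. For each fixed $k\geq 4$, there are weighted $3$-CNF contradictions on $k$ blocks of $n$ variables that need $n^{\lfloor k/2\rfloor-o(1)}$ lines. If the blocks interact along any fixed graph of large treewidth $\tau$, then the worst-case exponent lies between $\tau/(\log\tau)^{O(1)}$ and $\tau+1$, already for $2$-CNFs. It is $\Theta(\tau)$ on graphs that exclude a fixed minor.
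\end{abstract}

\end{frontmatter}

\section{Introduction}

The program of \emph{parameterized proof complexity}, developed in \cite{DMS,BGL,BGLR}, looks for evidence that $\FPT$ differs from the classes of the W-hierarchy by showing that concrete refutation systems are not \emph{fpt-bounded}. Martin \cite{Martin} brought this program down to $\W[1]$, where the task is to prove that a $3$-CNF has no satisfying assignment of weight exactly $k$. He showed that Resolution is not fpt-bounded for this task, both when the weight constraint is given by built-in axioms and when it is \emph{embedded} by pigeonhole clauses. He left open the corresponding question for embedded $\W[2]$-parameterized Resolution.

Both of these lower bounds come from the encoding of the weight constraint. The first counts the axioms that must be used, and the second finds a pigeonhole principle inside the embedding. The formula itself is easy once one can count: Cutting Planes refutes it in linearly many steps from the equation $\sum x=k$. In this paper we ask how hard weighted contradictions remain when counting is cheap, and which structure makes them hard.

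We consider formulae whose variables fall into $k$ blocks of size $n$, with at most one true variable in each block. A refutation may use any \emph{local} encoding of the weight constraint, meaning one whose auxiliary variables can each be read off a single block. This covers the encodings of \cite{DMS,Martin} as well as sequential counters. The refutation may be in dag-like Resolution or, more generally, in semantic Cutting Planes with arbitrary coefficients. In all our lower bounds $k$ is fixed, $n$ is large, and the hard formulae are built from random tables.

Our first result (Theorem~\ref{thm:half}) is that, for $k\geq4$, some $3$-CNFs need $n^{\lfloor k/2\rfloor}/(\log n)^{k^2}$ lines. Thus essentially the exponent $k/2$ of \cite{Martin} survives every local encoding and a stronger proof system. For these formulae the exponent is correct to within an additive $2$.

Our second result is a gap theorem (Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}). It is remarked in \cite{Martin} that the model-theoretic gap theorem of \cite{DMS} is ill-suited to $\W[1]$. We classify instead by the graph $H$ along which the blocks may interact. If $H$ has treewidth $\tau$, then $O(k^2n^{\tau+1})$ Resolution steps suffice. We show that for \emph{every} $H$ of large enough treewidth, some $2$-CNFs need $n^{\tau/(\log\tau)^{O(1)}}$ lines. Hence a class of graphs admits fpt-bounded refutations precisely when its treewidth is bounded, and then it admits polynomial ones. The logarithmic loss disappears for graphs excluding a fixed minor, for certain graphs of bounded degree and, with $3$-CNFs, for every graph whose vertices have been doubled.

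The closest earlier work concerns clique formulae in the unary encoding, which are the case of $2$-CNFs with $H$ complete. Bounds of $n^{\Omega(k)}$ hold for tree-like \cite{BGL} and regular \cite{ABRLNR} Resolution. A preprint of Atserias \cite{Atserias} states such a bound for general Resolution, for explicit graphs and growing $k$, although the later paper \cite{REGJR} lists this problem as open. We do not use that preprint. A bound of that form would already answer Martin's question on $\W[2]$, but it would give neither the exponent $k/2$, nor Cutting Planes, nor the classification. The Cutting Planes bounds of \cite{REGJR} are for the binary encoding on very dense graphs, where $k$ is large. Our gap theorem is an unconditional counterpart of the theorems of Grohe \cite{Grohe} and Marx \cite{Marx} on algorithms, which assume $\FPT\neq\W[1]$ and the Exponential Time Hypothesis, respectively.

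Several ideas in the proofs are borrowed. Our formulae compose Tseitin's parity contradiction \cite{Tseitin} with gadgets, and the use of the cops-and-robber game on parity contradictions follows \cite{ABD}. Keeping a small approximation to each line by means of sunflowers goes back to Razborov \cite{Razborov}. Deleting a few rows and columns at each line comes from bottleneck counting \cite{HC,Sokolov} and dag-like lifting \cite{GGKS,LMMPZ}. Those lifting theorems use the index gadget, one side of which has exponentially many values and so cannot be encoded with bounded weight. What replaces them here is Lemma~\ref{lem:compress}, which treats the two sides symmetrically. The passage to an arbitrary graph adapts the embeddings of \cite{Grohe,Marx}, with the added requirement that the two sides be kept apart.

Section~\ref{sec:prelim} contains definitions and known results. The lower bounds for $3$-CNFs are in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. In Section~\ref{sec:embed} we embed the hard formulae in an arbitrary graph and derive the gap theorem.

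\section{Preliminaries}
\label{sec:prelim}

Write $[n]:=\{1,\ldots,n\}$ and $\log:=\log_2$. A pair $(F,k)$, with $F$ a CNF, is a \emph{weighted parameterized contradiction} if no assignment with exactly $k$ true variables satisfies $F$. It is a \emph{parameterized contradiction} if none with at most $k$ true variables does. A refutation system for a class of such pairs is \emph{fpt-bounded} if each has a refutation of size $f(k)|F|^{O(1)}$, for some computable $f$. Our lower bounds exclude every $f$, computable or not.

A CNF $F$ in variables $x_{i,a}$ ($i\in[k]$, $a\in[n]$) is \emph{partite} if it contains all the \emph{exclusion clauses} $\neg x_{i,a}\vee\neg x_{i,b}$ with $a\neq b$. We call $i$ a \emph{block} and $n$ the \emph{block size}. A \emph{tuple} $v\in[n]^k$ is identified with the assignment whose true variables are $x_{1,v_1},\ldots,x_{k,v_k}$, and we say that $v$ \emph{uses} these variables. If no tuple satisfies $F$, then $F$ is a \emph{partite contradiction}. In that case $(F,k)$ is a weighted parameterized contradiction, and adding the \emph{block clauses} $\bigvee_{a\in[n]}x_{i,a}$ gives an ordinary contradiction $F^+$. For a graph $H$ on $[k]$, we say $F$ has \emph{pattern} $H$ if any two distinct blocks that occur in a common clause are adjacent in $H$.

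A \emph{local encoding} is a set $E$ of clauses or linear inequalities, in the $x_{i,a}$ and auxiliary variables, with the following property. Each auxiliary variable can be assigned a Boolean function of a single coordinate $v_i$ in such a way that every tuple $v$ satisfies $E$. There is no bound on the size of $E$. The following are local, as is any combination of them.
\begin{enumerate}[(1)]
\item The built-in axioms of \cite{DMS,Martin}: all negative clauses of width $k+1$ and, for $\W[1]$, all positive clauses of width $kn-k+1$.
\item The pigeonhole clauses of the embedded systems of \cite{DMS,Martin}. These say that variables $r_{x,j}$ map the true variables $x$ injectively into $[k]$ and, for $\W[1]$, that variables $s_{x,j}$ map the false ones injectively into $[kn-k]$. To see locality, send the true variable of block $i$ to $i$, and send its false variables, in order, to $(i-1)(n-1)+1,\ldots,i(n-1)$.
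\item A sequential counter that reads the variables block by block, with an auxiliary variable for each statement ``at least $j$ of the first $t$ variables are true''.
\item The block clauses, and the equation $\sum_{i,a}x_{i,a}=k$.
\end{enumerate}

A \emph{semantic Cutting Planes} refutation is a sequence of real linear inequalities ending in $0\geq1$. Each line is an axiom, or is implied over $\{0,1\}$ by at most two earlier lines. Clauses are read as inequalities in the usual way, so Resolution refutations (with weakening) are a special case. For a partite contradiction $F$, let
\[ \len(F) \]
be the least number of lines in a semantic Cutting Planes refutation of $F\cup E$, minimised over all local encodings $E$. A lower bound on $\len(F)$ applies at once to $(F,k)$ in $\W[1]$-parameterized Resolution and to $(F^+,k)$ in $\W[2]$-parameterized Resolution, whether embedded or not.

\subsection{Known Results}

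Martin's formula is $\{x_1\leftrightarrow x_2,\ldots,x_{n-1}\leftrightarrow x_n\}$, with $n$ even and $k$ odd. For fixed $k$ it needs $\Omega(n^{k/2})$ of the axioms (1), and it has no fpt-bounded Resolution refutations from the clauses (2) \cite{Martin}. These two encodings make even trivial formulae hard. For example, if $F$ just says that all variables are false and $k=1$, then what remains of (2) is the pigeonhole principle, which is exponentially hard for Resolution \cite{Haken}. This is the reason for minimising over encodings.

We use the standard view of Cutting Planes as a two-party protocol (see \cite{GGKS}). Split the blocks into two \emph{sides}, $[k]=A\sqcup B$, and write $v=(v_A,v_B)$. A \emph{triangle} is a set $\{v: f(v_A)<h(v_B)\}$, where $f$ and $h$ are arbitrary real functions. A \emph{triangle refutation} of $F$ is a sequence of triangles $R_1,\ldots,R_s$ with $R_s=[n]^k$, in which each $R_t$ is
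\begin{itemize}
\item empty, or
\item contained in the set of tuples that falsify one particular clause of $F$, or
\item contained in $R_{t'}\cup R_{t''}$ for some $t',t''<t$.
\end{itemize}
\begin{observation}
\label{obs:triangle}
For any choice of sides, a partite contradiction $F$ has a triangle refutation of length $\len(F)$.
\end{observation}
\noindent Indeed, every variable, auxiliary or not, is a function of $v_A$ or of $v_B$. So the tuples that falsify a given line form a triangle, which is empty for the axioms of $E$.

We also need some combinatorics. A sequence of tuples is a \emph{sunflower} with \emph{kernel} $K\subseteq[k]$ if its members agree in each coordinate of $K$ and are pairwise different in each other coordinate. The sunflower lemma, applied to the sets of variables that the tuples use, gives the following.
\begin{thm}[Erd\H{o}s and Rado \cite{ER}]
\label{thm:ER}
Among more than $k!\,r^k$ distinct tuples in $[n]^k$ there is a sunflower with $r$ members.
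\end{thm}
\begin{thm}[Seymour and Thomas \cite{ST}]
\label{thm:ST}
Let $H$ have treewidth $\tau$. To each set $Z$ of at most $\tau$ vertices one can assign the vertex set $\beta(Z)$ of a component of $H-Z$, so that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.
\end{thm}
A set $U$ of vertices is \emph{well-linked} if any $U_1,U_2\subseteq U$ of equal size are joined by $|U_1|$ vertex-disjoint paths, where one-vertex paths are allowed. The next statement describes two consecutive clusters of a strong path-of-sets system of constant length.
\begin{thm}[Chekuri and Chuzhoy \cite{CC}]
\label{thm:CC}
There is a constant $\gamma_1$ such that every graph $H$ of sufficiently large treewidth $\tau$ has disjoint vertex sets $S_1,S_2$ joined by $\lceil\tau/(\log\tau)^{\gamma_1}\rceil$ vertex-disjoint paths, with no inner vertex in $S_1\cup S_2$, whose ends in $S_i$ form a well-linked set in $H[S_i]$ for $i=1,2$.
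\end{thm}
The last statement is the approximate max-flow min-cut theorem for vertex capacities, applied to uniform demands on a well-linked set (compare \cite{Marx}).
\begin{thm}[Feige, Hajiaghayi and Lee \cite{FHL}]
\label{thm:FHL}
There is a constant $\gamma_2\geq1$ with the following property. If $U$ is a well-linked set of $p\geq2$ vertices in a graph, then for all $u,u'\in U$ there is a random path $P_{u,u'}$ from $u$ to $u'$, such that $\sum_{u,u'\in U}\Pr[y\in P_{u,u'}]\leq\gamma_2\,p\log p$ for every vertex $y$.
\end{thm}
Finally, there is a $\delta>0$ such that for every large even $q$ some cubic graph on $q$ vertices has treewidth at least $\delta q$. Cubic expanders have this property \cite{GM}.

\section{Properties of partite contradictions}

\subsection{Lower bounds}
\label{sec:lower}

Fix sides $[k]=A\sqcup B$ and an integer $w\geq2$. Call $K\subseteq[k]$ \emph{small} if $|K\cap A|<w$ and $|K\cap B|<w$. A pair $(i,j)\in A\times B$ \emph{meets} $K$ if $i\in K$ or $j\in K$. A \emph{frame of order $w$} consists of the following.
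\begin{itemize}
\item A graph $G$ whose vertices, called \emph{cells}, are elements of $A\times B$, and in which adjacent cells share a block.
\item For each small $K$, a nonempty set $C_K$ of cells that induces a connected subgraph of $G$ and has no cell meeting $K$. We require $C_{K'}\subseteq C_K$ whenever $K\subseteq K'$.
\end{itemize}
Every cell meets $A$ and meets $B$, so neither side is small. In particular $w\leq k/2$, and $[k]$ is not small.

Fix a frame and a cell $c_0\in C_\emptyset$. A \emph{labelling} $z$ gives each cell $c$ one bit $z(c,e)$ for each edge $e$ of $G$ at $c$. There are $2^L$ labellings, where $L:=2|E(G)|\leq k^3$. A labelling \emph{violates the edge} $e=cc'$ if $z(c,e)\neq z(c',e)$. It \emph{violates the cell} $c$ if $\sum_e z(c,e)$ is odd and $c\neq c_0$, or even and $c=c_0$. Summing all the bits shows that every labelling violates an edge or a cell.

Choose a table $g_{c,e}:[n]^2\to\{0,1\}$ for each of these $L$ bits. A tuple $v$ then has the labelling
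\[ z_v(c,e):=g_{c,e}(v_i,v_j),\qquad\mbox{where } c=(i,j). \]
The \emph{scope} of a cell is the set of its two blocks, and the scope of an edge is the set of the three blocks in its two cells. Whether $z_v$ violates a cell or edge with scope $\sigma$ depends only on $(v_i)_{i\in\sigma}$. Let $\Phi_n$ consist of the exclusion clauses together with the \emph{violation clauses}
\[ \bigvee_{i\in\sigma}\neg x_{i,v_i}, \]
one for each cell or edge and each choice of values on its scope $\sigma$ that violates it. Then $\Phi_n$ is a partite $3$-CNF contradiction with $O_k(n^3)$ clauses.

For small $K$, call a labelling \emph{$K$-acceptable} if it agrees, on all cells meeting $K$, with some labelling whose only violation is a single cell of $C_K$. We call the latter labelling a \emph{witness}.
\begin{lem}
\label{lem:accept}
Let $K\subseteq K'$ be small.
\begin{enumerate}[(a)]
\item Every labelling is $\emptyset$-acceptable.
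\item Every $K'$-acceptable labelling is $K$-acceptable.
\item Every $K$-acceptable labelling agrees, on the cells meeting $K$, with some $K'$-acceptable labelling.
\item If $z$ violates a cell containing block $i$, or an edge both of whose cells contain $i$, then $z$ is not $\{i\}$-acceptable.
\end{enumerate}
\end{lem}
\begin{pf}
For (a), the all-zero labelling is a witness. For (b), a witness for $K'$ is a witness for $K$. For (c), take a witness for $K$, violating $c\in C_K$, and take any $c'\in C_{K'}\subseteq C_K$. Flip both bits of every edge on a path from $c$ to $c'$ inside $C_K$. No cell meeting $K$ is changed. The result violates only $c'$, so it is its own witness for $K'$. For (d), note that $\{i\}$ is small because $w\geq2$. A witness would have the same violation as $z$, but a witness violates no edge and no cell containing $i$.
\end{pf}

We need one property of the tables. Let $m:=\lceil2^L(2k+1)\ln n\rceil$. Given tuples $v^1,v^2,\ldots$, write $v^{p,q}:=(v^p_A,v^q_B)$. Call the tables \emph{mixing} if, for every sunflower $v^1,\ldots,v^{2m}$ with kernel $K$ and every labelling $z$, there are $p\leq m<q$ such that the labelling of $v^{p,q}$ agrees with $z$ on all cells that do not meet $K$.
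\begin{lem}
\label{lem:mixing}
Independent, uniformly random tables are mixing with probability tending to $1$ as $n\to\infty$.
\end{lem}
\begin{pf}
Fix the sunflower and $z$. If the cell $(i,j)$ does not meet $K$, then the $m^2$ pairs $(v^p_i,v^q_j)$ with $p\leq m<q$ are distinct. So the $m^2$ events in question depend on disjoint sets of table entries. Each has probability at least $2^{-L}$, so all fail with probability at most $\exp(-m^22^{-L})\leq n^{-(2k+1)m}$. There are at most $n^{2km}$ sunflowers and $2^L$ labellings. The total failure probability is at most $2^Ln^{-m}$.
\end{pf}

From now on $n$ is large and the tables are mixing. For a set $W$ of variables, let $K_W(v):=\{i: x_{i,v_i}\in W\}$. Call $v$ \emph{$W$-wide} if $K_W(v)$ is not small. Say that $W$ \emph{catches} $v$ if either $v$ is $W$-wide, or $K_W(v)$ is small and $z_v$ is not $K_W(v)$-acceptable. By Lemma~\ref{lem:accept}(b), if $W$ catches $v$ then so does every superset of $W$.

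The plan is to give each line of a refutation a set of polylogarithmic size that catches the tuples falsifying it. At an inference we can take the union of the two sets already found, but this may double the size. The next lemma restores the size, at the price of giving up some wide tuples. Put
\[ N:=2^{L+k}\,k!\,(2m)^k,\qquad M:=kN=O_k\big((\log n)^k\big). \]
\begin{lem}
\label{lem:compress}
Let $R$ be a triangle, $X\subseteq[n]^A$ and $Y\subseteq[n]^B$. Suppose that $W$ catches every tuple of $R\cap(X\times Y)$. Then there is a set $T$ of at most $M$ variables such that every tuple of $R\cap(X\times Y)$ is caught by $T$ or is $(W\cup T)$-wide.
\end{lem}
\begin{pf}
Start with $T=\emptyset$. While some tuple of $R\cap(X\times Y)$ is neither caught by $T$ nor $(W\cup T)$-wide, record one such tuple and add to $T$ the $k$ variables that it uses. A recorded tuple is $T$-wide from then on, so it is not recorded again. It suffices to show that at most $N$ tuples are recorded.

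Suppose otherwise. Then more than $k!\,(2m)^k$ recorded tuples $v$ have the same labelling $z_v=z$ and the same set $K_W(v)=J$. By Theorem~\ref{thm:ER}, some $2m$ of them form a sunflower, with kernel $K$ say.

Let $u$ be the member of this sunflower that was recorded last, and let $T_0$ be the value of $T$ just before that. The variables that $u$ uses in the blocks of $K$ were already used by an earlier member, so $K\subseteq K_{T_0}(u)$. Since $T_0$ does not catch $u$, Lemma~\ref{lem:accept}(b) shows that $z$ is $K$-acceptable. Since $u$ is not $(W\cup T_0)$-wide, $K\cup J$ is small. By Lemma~\ref{lem:accept}(c), some $(K\cup J)$-acceptable labelling $z'$ agrees with $z$ on the cells meeting $K$. By Lemma~\ref{lem:accept}(b), $z'$ is $J$-acceptable.

Write $R=\{v:f(v_A)<h(v_B)\}$, and number the sunflower so that $f(v^1_A)\leq\cdots\leq f(v^{2m}_A)$. As the tables are mixing, there are $p\leq m<q$ such that the labelling of $v^*:=v^{p,q}$ agrees with $z'$ on the cells that do not meet $K$. Consider a cell $(i,j)$ that does meet $K$. If $i\in K$, then $v^*$ agrees with $v^q$ at both $i$ and $j$. If $j\in K$, then it agrees with $v^p$ at both. Either way its labelling on this cell is that of $z$, and so that of $z'$. Hence $z_{v^*}=z'$.

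We also have $K_W(v^*)=(J\cap A)\cup(J\cap B)=J$. Therefore $W$ does not catch $v^*$. But $v^*\in X\times Y$, and $v^*\in R$ because
\[ f(v^p_A)\leq f(v^q_A)<h(v^q_B). \]
This contradicts the assumption on $W$.
\end{pf}

\begin{prop}
\label{prop:frame}
Fix a frame of order $w$ on $k$ blocks. For large $n$ and mixing tables, every triangle refutation of $\Phi_n$ with sides $A,B$ has length at least $n^w/(\log n)^{k^2}$. The same bound holds for $\len(\Phi_n)$.
\end{prop}
\begin{pf}
Let $R_1,\ldots,R_s$ be a triangle refutation. We construct sets $[n]^A=X_0\supseteq X_1\supseteq\cdots$ and $[n]^B=Y_0\supseteq Y_1\supseteq\cdots$, and sets $W_t$ of at most $M$ variables, such that
\begin{equation}
\label{equ:inv}
W_t \mbox{ catches every tuple of } R_t\cap(X_t\times Y_t).
\end{equation}

If $R_t$ is empty, take $W_t=\emptyset$. Suppose $R_t$ is nonempty and all its tuples falsify one clause. This must be a violation clause. Let $i$ be a block of its cell, or the block shared by the two cells of its edge, and let $\neg x_{i,a}$ be its literal in that block. Then $W_t:=\{x_{i,a}\}$ catches all of $R_t$, by Lemma~\ref{lem:accept}(d). In both cases put $X_t=X_{t-1}$ and $Y_t=Y_{t-1}$.

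Otherwise $R_t\subseteq R_{t'}\cup R_{t''}$ with $t',t''<t$. Then $W:=W_{t'}\cup W_{t''}$ catches every tuple of $R_t\cap(X_{t-1}\times Y_{t-1})$. Let $W_t$ be the set $T$ given by Lemma~\ref{lem:compress}. Obtain $X_t$ from $X_{t-1}$ by deleting each $v_A$ that uses at least $w$ variables of $W\cup T$, and obtain $Y_t$ likewise. No tuple of $X_t\times Y_t$ is $(W\cup T)$-wide, so (\ref{equ:inv}) holds. Any $w$ given variables are all used by at most an $n^{-w}$ fraction of $[n]^A$, and $|W\cup T|\leq3M$. So we have deleted at most a $(3M/n)^w$ fraction of $[n]^A$, and the same holds for $[n]^B$.

At the end, $W_s$ catches all of $X_s\times Y_s$. By Lemma~\ref{lem:accept}(a), each tuple in this product uses a variable of $W_s$. Hence either every member of $X_s$ uses such a variable, or every member of $Y_s$ does. That set has density at most $M/n\leq1/2$, and so
\[ s\geq\frac12\left(\frac{n}{3M}\right)^w. \]
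Since $M=O_k((\log n)^k)$ and $w\leq k/2$, this is at least $n^w/(\log n)^{k^2}$ for large $n$. The last claim follows from Observation~\ref{obs:triangle}.
\end{pf}

It remains to choose frames.
\begin{thm}
\label{thm:half}
For each fixed $k\geq4$ and all large $n$, there is a partite $3$-CNF contradiction $\Phi_{n,k}$, with $k$ blocks of size $n$, such that
\[ \len(\Phi_{n,k})\geq n^{\lfloor k/2\rfloor}/(\log n)^{k^2}. \]
\end{thm}
\begin{pf}
Take $|A|=w=\lfloor k/2\rfloor$ and $|B|=\lceil k/2\rceil$. Let every pair in $A\times B$ be a cell, and let two cells be adjacent whenever they share a block. For small $K$, the set $C_K:=(A\setminus K)\times(B\setminus K)$ is nonempty and connected, and it shrinks as $K$ grows. Apply Lemma~\ref{lem:mixing} and Proposition~\ref{prop:frame}.
\end{pf}
\begin{cor}
Neither Resolution nor semantic Cutting Planes is fpt-bounded on partite $3$-CNF contradictions, whichever local encoding is used. Embedded $\W[2]$-parameterized Resolution is not fpt-bounded, even on pairs $(F,k)$ in which $F$ is an ordinary contradiction.
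\end{cor}
\begin{pf}
The formulae $\Phi_{n,k}$ and $\Phi_{n,k}^+$ have $O_k(n^3)$ literals, while the exponent in Theorem~\ref{thm:half} is unbounded in $k$. For the second claim use $(\Phi_{n,k}^+,k)$, and note that the block clauses and the pigeonhole clauses together form a local encoding.
\end{pf}

For a graph $H$, define $H^{(2)}$ by replacing each vertex $i$ with two adjacent vertices $i',i''$, and each edge with all four edges between the corresponding pairs. If $H$ has treewidth $\tau$, then $H^{(2)}$ has treewidth at most $2\tau+1$.
\begin{thm}
\label{thm:double}
Fix a graph $H$ of treewidth $\tau\geq2$. For all large $n$ there is a partite $3$-CNF contradiction $F$, with pattern $H^{(2)}$ and block size $n$, such that $\len(F)\geq n^{\tau/2}$.
\end{thm}
\begin{pf}
Let $A$ consist of the vertices $i'$ and $B$ of the vertices $i''$. Orient the edges of $H$ arbitrarily. Take a cell $(i',i'')$ for each vertex $i$. For each edge $i\to j$ take a cell $(i',j'')$, adjacent to $(i',i'')$ and to $(j',j'')$. Thus $G$ is $H$ with every edge subdivided once, and every scope is a clique of $H^{(2)}$.

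Put $w:=\lfloor\tau/2\rfloor+1$. For small $K$, the set $Z:=\{i: i'\in K\mbox{ or }i''\in K\}$ has size at most $2(w-1)\leq\tau$. With $\beta$ as in Theorem~\ref{thm:ST}, let $C_K$ consist of the cells of the vertices and edges of $H[\beta(Z)]$. This gives a frame of order $w>\tau/2$. Apply Lemma~\ref{lem:mixing} and Proposition~\ref{prop:frame}.
\end{pf}

\subsection{Upper bounds}
\label{sec:upper}

Both upper bounds need only Resolution and the block clauses. For $D\subseteq[k]$ and $\rho\in[n]^D$, write $\neg\rho$ for the clause $\bigvee_{i\in D}\neg x_{i,\rho_i}$. If we have this clause for all $n$ extensions of $\rho$ to one further block, then $n$ resolutions with that block's clause give $\neg\rho$. We call this \emph{eliminating} the block. The first bound is the usual dynamic programming on a tree decomposition.
\begin{lem}
\label{lem:upper}
Let $H$ have $k$ vertices and treewidth $\tau$. If $F$ is a partite $3$-CNF contradiction with pattern $H$ and block size $n$, then $F^+$ has a Resolution refutation with $O(k^2n^{\tau+1})$ lines.
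\end{lem}
\begin{pf}
Take a rooted tree decomposition of width $\tau$ with at most $k$ bags. The blocks of any clause form a clique, so they lie in a common bag. Call $\rho\in[n]^D$ \emph{bad} for the bag $D$ if no tuple extending $\rho$ satisfies all clauses that lie within $D$ or within a bag below $D$. Working upwards, we derive $\neg\rho$ for every bad $\rho$.

If $\rho$ falsifies a clause within $D$, resolve away its positive literals using exclusion clauses, and weaken. Otherwise there is a child $D'$ for which every member of $[n]^{D'}$ agreeing with $\rho$ on $D\cap D'$ is bad, since extensions for different children can be combined. In this case eliminate the blocks of $D'\setminus D$, and weaken. The eliminations are done once for each member of $[n]^{D\cap D'}$, so each bag accounts for $O(kn^{\tau+1})$ lines. At the root every $\rho$ is bad, and eliminating its blocks gives the empty clause.
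\end{pf}
\noindent So the exponent in Theorem~\ref{thm:double} is optimal up to a constant factor, for every $H$. For the formulae of Theorem~\ref{thm:half} we can be more precise.
\begin{lem}
The formula $\Phi_{n,k}^+$ has a Resolution refutation with $O_k(n^{\lfloor k/2\rfloor+2})$ lines.
\end{lem}
\begin{pf}
It suffices to derive $\neg\rho$ in $O_k(n^2)$ lines for each $\rho\in[n]^A$. Given $\rho$, divide the values of each block $j\in B$ into at most $2^L$ classes, according to the bits they produce on the cells containing $j$. For a class $P$ of block $j$, let $\overline P$ be the clause $\bigvee_{a\notin P}x_{j,a}$.

A choice of one class $P_j$ for each $j\in B$ determines the labelling, and hence some violated cell or edge. Its scope has at most two blocks in $B$. Resolving its violation clauses with the block clauses of these blocks, and weakening, gives $\neg\rho\vee\bigvee_{j\in B}\overline{P_j}$ in $O_k(n^2)$ lines.

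The clauses $\overline P$ for the classes of one block $j$ can be refuted in $O(n^2)$ lines: for $a\in P$ derive $\neg x_{j,a}$ from $\overline P$ and the exclusion clauses, and then use the block clause. Applying this refutation to the blocks of $B$ in turn, once for each choice of classes in the remaining blocks, leaves $\neg\rho$.
\end{pf}

\subsection{Embedding into an arbitrary pattern}
\label{sec:embed}

We now turn the formula of a frame into a $2$-CNF with a prescribed pattern $H$. Take the block size of the frame's formula to be $2^\ell$, and regard the value of each block as a string with $\ell$ \emph{digits}. A \emph{layout} of the frame in $H$, of \emph{load} $\lambda$, gives each vertex $u$ of $H$ a set $D_u$ of at most $\lambda\ell$ digit positions, which $u$ is said to \emph{hold}. We require the following.
\begin{enumerate}[(L1)]
\item No vertex holds digits from both sides.
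\item The vertices holding any one digit induce a connected subgraph of $H$.
\item For each scope there is an edge $uu'$ of $H$ such that $D_u\cup D_{u'}$ contains all digits of the blocks in that scope.
\end{enumerate}
\begin{lem}
\label{lem:layout}
Fix a graph $H$, a frame of order $w$ and $\lambda\geq1$. Suppose that for all large $\ell$ the frame has a layout in $H$ of load $\lambda$. Then for all large $n$ there is a partite $2$-CNF contradiction $F$, with pattern $H$ and block size $n$, such that $\len(F)\geq n^{w/(2\lambda)}$.
\end{lem}
\begin{pf}
Let $\ell:=\lfloor(\log n)/\lambda\rfloor$, and let $\Phi:=\Phi_{2^\ell}$ be the formula of the frame, with mixing tables. For each vertex $u$, identify $\{0,1\}^{D_u}$ with a subset of $[n]$. Besides the exclusion clauses, $F$ has a unit clause $\neg x_{u,a}$ for each $a$ outside this subset. For each edge $uu'$ and all $a\in\{0,1\}^{D_u}$ and $b\in\{0,1\}^{D_{u'}}$, it has the clause $\neg x_{u,a}\vee\neg x_{u',b}$ if
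\begin{enumerate}[(i)]
\item $a$ and $b$ disagree on a common digit, or
\item they agree, and together they specify values on a whole scope that falsify a violation clause of $\Phi$.
\end{enumerate}
By (L2), a tuple satisfying $F$ would give each digit at most one value, and so would be consistent with some tuple $v$ of $\Phi$. This $v$ falsifies a violation clause, which (L3) and (ii) forbid. So $F$ is a partite contradiction.

Now take a refutation of $F\cup E$, with $E$ local. A tuple $v$ of $\Phi$ determines a tuple $\hat v$ of $F$, where $\hat v_u$ lists the digits of $v$ in $D_u$. Replace each line by the set of those $v$ for which $\hat v$ falsifies it. Every variable of $F\cup E$ is a function of one $\hat v_u$, and hence by (L1) a function of $v_A$ or of $v_B$. So these sets are triangles. The set is empty for every axiom except those of type (ii). For an axiom of type (ii), all its members falsify one clause of $\Phi$. We therefore have a triangle refutation of $\Phi$ of the same length. Since $2^\ell\geq n^{1/\lambda}/2$, Proposition~\ref{prop:frame} bounds this length below by $n^{w/\lambda-o(1)}$.
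\end{pf}

\begin{thm}
\label{thm:gap}
There are absolute constants $\gamma,\varepsilon,t_0>0$ with the following property. In each case below, for all $n$ large enough in terms of $H$, there is a partite $2$-CNF contradiction $F$ with pattern $H$ and block size $n$ that satisfies the stated bound.
\begin{enumerate}[(a)]
\item If $H$ is any graph of treewidth $\tau\geq t_0$, then $\len(F)\geq n^{\tau/(\log\tau)^\gamma}$.
\item If $H$ has the $r\times r$ grid as a minor, with $r\geq t_0$, then $\len(F)\geq n^{\varepsilon r}$.
\item For every $k\geq t_0$ there is a graph $H$, with $k$ vertices and maximum degree at most $6$, for which $\len(F)\geq n^{\varepsilon k}$.
\end{enumerate}
\end{thm}
\begin{pf}
For large even $q$, take a cubic graph on $q$ vertices of treewidth at least $\delta q$, and form its frame as in the proof of Theorem~\ref{thm:double}. This frame has $q$ blocks on each side and order $w\geq\delta q/2$. Its graph $G$ has $3q$ edges. The scope of each cell lies inside the scope of an edge, so for (L3) we need consider only the $3q$ scopes of edges. Each of these has at most two blocks on each side, and each block lies in at most six of them. We lay out this frame and apply Lemma~\ref{lem:layout}.

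(a) Take $S_1$, $S_2$ and $p=\lceil\tau/(\log\tau)^{\gamma_1}\rceil$ paths as in Theorem~\ref{thm:CC}. Let $U$ be the set of their ends in $S_1$, and let $q$ be the largest even number with $3q\leq p$. Give each scope $\sigma$ its own path, whose end in $U$ we call $u_\sigma$. The inner vertices of this path hold the digits of the blocks in $\sigma\cap A$.

Apply Theorem~\ref{thm:FHL} to $U$ in $H[S_1]$. Independently for each digit of each block $i\in A$, choose $u\in U$ uniformly, and then choose a random path $P_{u,u_\sigma}$ for every scope $\sigma$ containing $i$. All vertices of these paths hold that digit. The number of digits held by a vertex $y\in S_1$ is a sum of independent indicators, with expectation at most
\[ \sum_\sigma 2\ell\cdot\frac1p\sum_{u\in U}\Pr[y\in P_{u,u_\sigma}]\leq2\gamma_2\,\ell\log p. \]
By Chebyshev's inequality, it exceeds $4\gamma_2\ell\log p$ with probability $O(1/\ell)$. As $H$ is fixed, for large $\ell$ there is a choice for which no vertex exceeds this. Place the digits of the blocks of $B$ in $H[S_2]$ in the same way. All other vertices hold nothing.

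Condition (L1) is clear. The vertices holding a digit are all joined, through vertices that hold it, to the vertex $u$ chosen for that digit, which gives (L2). The edge by which the path of $\sigma$ enters $S_2$ gives (L3). The load is $\lambda=4\gamma_2\log p$, so the exponent is $w/(2\lambda)=\Omega(p/\log p)$. For large $\tau$ this is at least $\tau/(\log\tau)^{\gamma_1+2}$.

(b) Let $q$ be the largest even number with $3q\leq r$. Take a grid with $3q$ rows, one for each scope, and $2q$ columns, one for each block, with the blocks of $A$ in the left half. The vertex in row $\sigma$ and column $i$ holds the digits of $i$ and of those blocks of $\sigma$ that are on the same side as $i$. The digits of a block are held by its column and by some half-rows crossing that column. The middle edge of row $\sigma$ gives (L3). So this is a layout of load $3$. The grid is a minor of $H$, and we let each vertex of a branch set hold what the corresponding grid vertex holds. This is a layout in $H$ of load $3$, and the exponent is $w/6=\Omega(r)$.

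(c) Let $q$ be the largest even number with $8q\leq k$. Take one vertex for each block, holding its digits. For each scope $\sigma$ take two adjacent vertices, holding the digits of $\sigma\cap A$ and of $\sigma\cap B$, respectively. Join each of these to the vertices of the blocks whose digits it holds. Add isolated vertices to reach $k$. This graph has maximum degree at most $6$ and the layout has load $2$, so the exponent is $w/4=\Omega(k)$.
\end{pf}

\begin{cor}[Gap theorem]
\label{cor:gap}
Let $\mathcal H$ be any class of graphs, and consider the partite $3$-CNF contradictions $F$ with a pattern in $\mathcal H$. Exactly one of the following holds.
\begin{enumerate}[1.]
\item The formulae $F^+$ have Resolution refutations of polynomial size.
\item There is no function $f$ with $\len(F)\leq f(k)|F|^{O(1)}$, even for the $2$-CNFs among them.
\end{enumerate}
Case 2 holds precisely when $\mathcal H$ has unbounded treewidth. If the graphs of $\mathcal H$ exclude a fixed minor, then for $H\in\mathcal H$ of large treewidth $\tau$, and for $n$ large in terms of $H$, the maximum of $\len(F)$ over pattern $H$ and block size $n$ is $n^{\Theta(\tau)}$.
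\end{cor}
\begin{pf}
Bounded treewidth gives Case 1 by Lemma~\ref{lem:upper}. Unbounded treewidth gives Case 2 by Theorem~\ref{thm:gap}(a), since a partite $2$-CNF has $O_k(n^2)$ clauses. The two cases exclude each other because the block clauses form a local encoding. Graphs that exclude a fixed minor have grid minors of side $\Omega(\tau)$, with a constant depending on the excluded minor \cite{DH}. So the last claim follows from Theorem~\ref{thm:gap}(b) and Lemma~\ref{lem:upper}.
\end{pf}

Two quantitative questions remain. We do not know whether the logarithmic factors in Theorem~\ref{thm:gap}(a) are needed, nor whether the exponent in Theorem~\ref{thm:half} can be raised to $k-o(k)$ by other formulae. The second would need a different method. Every partite $3$-CNF contradiction has a triangle refutation of length $O_k(n^{\lfloor k/2\rfloor+3})$, obtained by running through all the clauses once for each value of the smaller side.

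\end{document}
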